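# A Short Proof of the CL-UCB Regret Bound for Monitoring Dependent Processes under Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collaborative learning-based upper confidence bound (CL-UCB) algorithm allocates limited monitoring resources among dependent processes. Its regret analysis relies on self-normalized concentration, two confidence ellipsoids, optimism and an elliptical potential lemma. We prove the same bound for every monitoring capacity without these tools. We keep the Gaussian noise model and the geometric convergence that the original proof takes from "proper initialization". The new proof uses an exchange argument, the normal equations and the boundedness of the normal density. A second short argument gives explicit constants under arbitrary noise. Two examples show that the stated constants cannot hold uniformly in the noise level, and that no choice of starting point can replace the convergence hypothesis.

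## 1. Introduction

Consider $N$ units whose health conditions evolve over time, of which only $M<N$ can be examined in each cycle. A monitoring strategy must find the most severe units while it is still learning their dynamics. Kosolwattana, Wang and Lin (2023), hereafter KWL, describe the units by $K$ shared canonical models and propose CL-UCB for this task. Their main result, Theorem 1, bounds its cumulative regret over $T$ cycles by a quantity of order $(NK+Kp)\sqrt T\ln T$, where $p$ is the number of features.

Their proof follows the usual route for linear bandits and meets two difficulties. First, it takes a proper initialization to make the estimates converge geometrically to the truth from cycle to cycle. This has to be read as a hypothesis, because the theorem is false if only the starting point is restricted (Proposition 2). Second, its Cauchy–Schwarz step treats a sum of $MT$ terms as a sum of $T$ terms. Correcting that step costs a factor $\sqrt M$.

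To avoid this loss, we use the convergence hypothesis directly instead of converting it into confidence sets. Accurate predictions leave only the exploration bonuses of the monitored units to be paid for. The same hypothesis makes those bonuses summable, since a large regressor would pass a large amount of noise into the next estimate.

Our contributions are as follows.

- We give a self-contained proof of the inequality of KWL, with its stated leading constants, for all $M$, all $T$ and all positive regularization parameters (Theorem 1).
- We give a deterministic bound with explicit constants that assumes neither a noise model nor a convergence rate (Theorem 2).
- We show that two stronger readings of the original statement are false (Propositions 1 and 2).

Section 2 reviews related analyses. Section 3 states the model and the results, Section 4 presents the examples, and Section 5 concludes. Appendices A–C contain the whole proof of Theorem 1.

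## 2. Literature Review

Section 2.1 traces the convergence hypothesis, and Section 2.2 credits the techniques we use.

### 2.1. Factorization Bandits

KWL follow the analyses of Wang et al. (2016) and Wu et al. (2019). These combine the self-normalized inequality of Abbasi-Yadkori et al. (2011) with $q$-linear convergence of alternating least squares. The underlying result of Uschmajew (2012) concerns iterations on a fixed objective, so it does not give convergence to the truth as noisy data arrive. Kosolwattana et al. (2024) state a bound of the same form for a federated variant. We know of no other proof of the CL-UCB bound. All references to KWL are to the arXiv version.

### 2.2. Linear and Combinatorial Bandits

Qin et al. (2014), Oetomo et al. (2019) and Takemura et al. (2021) analyze linear bandits that select several arms per cycle. Our Lemma 1 uses the standard pairing of selected and optimal arms, as in Kveton et al. (2014). Ben Yahmed et al. (2026) also dispense with optimism, by a different mechanism based on curvature of the action set.

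Theorem 2 uses the log-determinant inequality of Hazan et al. (2007) and a telescoping device familiar from adaptive gradient methods. Zhu et al. (2026) give a related potential lemma for an arbitrary initial matrix. Everything we need is proved below. The step we have not seen elsewhere is Lemma 2, which bounds the bonuses by anti-concentration.

## 3. Method

Table 1 lists the notation. Vector norms are Euclidean, unmarked matrix norms are spectral, and $\|z\|_V^2=z^\top Vz$.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $Q_t\in\mathbb R^{p\times K}$, $q_t=\operatorname{vec}(Q_t)$ | Canonical models estimated before cycle $t$ |
| $C_t=[c_{t,1},\dots,c_{t,N}]\in\mathbb R^{K\times N}$ | Membership vectors estimated before cycle $t$ |
| $F$, $F_\otimes=F\otimes I_K$ | Positive definite $N\times N$ similarity regularizer, and its extension |
| $\tilde c_t=F_\otimes^{1/2}\operatorname{vec}(C_t)$ | Transformed membership vectors |
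| $Q^*,q^*,C^*,\tilde c^*$ | The corresponding true parameters |
| $e_i$ | The $i$th coordinate vector |

### 3.1. Problem Statement

In cycle $t$, unit $i$ has an observed feature vector $x_{t,i}\in\mathbb R^p$ and expected health condition $\mu_{t,i}=x_{t,i}^\top Q^*c_i^*$. The learner selects a set $\mathcal S_t$ of $M$ units and observes $y_{t,i}=\mu_{t,i}+\epsilon_{t,i}$ for $i\in\mathcal S_t$.

Let $\mathcal F_t$ be the history up to and including this selection. Given $\mathcal F_t$, the errors $\epsilon_{t,i}$ are independent $N(0,\sigma^2)$ variables. If $\mathcal S_t^*$ is a set of $M$ units with the largest means, the cumulative regret is

$$R(T)=\sum_{t=1}^TR_t,\qquad R_t=\sum_{i\in\mathcal S_t^*}\mu_{t,i}-\sum_{i\in\mathcal S_t}\mu_{t,i}.$$

### 3.2. CL-UCB Exploration Strategy

The two least squares steps have regressors

$$z_{t,i}=c_{t,i}\otimes x_{t,i},\qquad w_{t,i}=F_\otimes^{-1/2}\big(e_i\otimes Q_t^\top x_{t,i}\big).$$

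The predicted health condition is $\hat y_{t,i}=x_{t,i}^\top Q_tc_{t,i}=z_{t,i}^\top q_t=w_{t,i}^\top\tilde c_t$. CL-UCB monitors the $M$ units with the largest scores $\hat y_{t,i}+\beta_{t,i}$, breaking ties by index. The exploration bonus is

$$\beta_{t,i}=\alpha_t^{c}\|w_{t,i}\|_{D_t^{-1}}+\alpha_t^q\|z_{t,i}\|_{A_t^{-1}}.$$

The algorithm starts from a point $(Q_1,C_1)$, with $A_1=\eta_1I$, $D_1=\eta_2I$, $b_1=0$ and $d_1=0$, where $\eta_1,\eta_2>0$. With sums over $i\in\mathcal S_t$, it updates

$$\begin{aligned}
A_{t+1}&=A_t+\textstyle\sum_i z_{t,i}z_{t,i}^\top,& b_{t+1}&=b_t+\textstyle\sum_i z_{t,i}y_{t,i},& q_{t+1}&=A_{t+1}^{-1}b_{t+1},\\
D_{t+1}&=D_t+\textstyle\sum_i w_{t,i}w_{t,i}^\top,& d_{t+1}&=d_t+\textstyle\sum_i w_{t,i}y_{t,i},& \tilde c_{t+1}&=D_{t+1}^{-1}d_{t+1}.
\end{aligned}\tag{1}$$

This recursion, with one update per cycle, is the form of the algorithm analyzed in the appendix of KWL.

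We use two hypotheses, each for all $t\le T$ and all $i$.

**(A1) Boundedness.** $\|x_{t,i}\|\le S$, $\ \|q_t\|,\|q^*\|\le L$, and $\|C_t\|,\|C^*\|\le P$.

**(A2) Proper initialization.** $\|q_t-q^*\|+\|\tilde c_t-\tilde c^*\|\le r\rho^t$, for fixed $r>0$ and $\rho\in(0,1)$.

In proving their Lemma 1, KWL take each estimation error to shrink by a fixed factor in every cycle, which implies (A2). Their Hessian condition is automatic because $\eta_1,\eta_2>0$. We write $B$ for a bound on the differences $|\mu_{t,i}-\mu_{t,j}|$. Under (A1), $B=2SLP$ always works.

Define

$$\ell_c(t)=\ln\Big(1+\frac{tS^2L^2\operatorname{tr}F_\otimes^{-1}}{\eta_2NK}\Big),\qquad \ell_q(t)=\ln\Big(1+\frac{tS^2P^2}{\eta_1Kp}\Big).$$

The exploration parameters of KWL have the form

$$\alpha_t^c=\sqrt{NK\big(\ell_c(t)+\ln\tfrac1\delta\big)}+a_t^c,\qquad \alpha_t^q=\sqrt{Kp\big(\ell_q(t)+\ln\tfrac1\delta\big)}+a_t^q,\tag{2}$$

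where $a^c_t$ and $a^q_t$ are nonnegative, nondecreasing and bounded. We use (2) only as a definition. We write $\alpha^c,\alpha^q,\ell_c,\ell_q$ for the values at $t=T$. All proofs also apply if the algorithm uses $\alpha^c,\alpha^q$ in every cycle.

### 3.3. Regret Analysis

In Lemma 2 and Theorem 1, a *constant* may depend on $N,M,K,p,F,\eta_1,\eta_2,S,L,P,B,r,\rho,\sigma$. It does not depend on $T$, $\delta$ or the feature sequence.

Let $\xi_t=\max_i|\hat y_{t,i}-\mu_{t,i}|$. Since

$$\hat y_{t,i}-\mu_{t,i}=x_{t,i}^\top(Q_t-Q^*)c_{t,i}+x_{t,i}^\top Q^*(c_{t,i}-c_i^*),$$

the two hypotheses give

$$\xi_t\le r'\rho^t,\qquad r'=rS\big(P+L\|F^{-1/2}\|\big).\tag{3}$$

The first lemma takes the place of optimism.

**Lemma 1.** *In every cycle, $R_t\le\sum_{i\in\mathcal S_t}\beta_{t,i}+2M\xi_t$.*

The second takes the place of the potential argument.

**Lemma 2.** *Let $\sigma>0$ and $\theta=\rho^{1/3}$. There are constants $\Gamma_1,\Gamma_2$ and a random set $J$ of cycles with the following properties.*

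*(a) With probability at least $1-\delta$, $\ |J|\le\Gamma_1\sqrt{1+\ln(1/\delta)}$.*

*(b) If (A1) and (A2) hold, then $\|z_{t,i}\|,\|w_{t,i}\|\le\Gamma_2\theta^t$ whenever $1<t<T$, $t\notin J$ and $i\in\mathcal S_t$.*

Summing a geometric series now gives the theorem of KWL.

**Theorem 1.** *Let $\sigma>0$ and $m=MB$. There is a constant $v\in(0,1)$ such that, for every $T\ge1$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If (A1) and (A2) are satisfied, then*

$$R(T)\le2\alpha^c\sqrt{2TNK\,\ell_c}+2\alpha^q\sqrt{2TKp\,\ell_q}+\frac{2mv^2(1-v^{2T})}{1-v^2}.\tag{4}$$

*The last term can be deleted once $T$ reaches a constant $T_0$.*

KWL treat the hypotheses as given, in which case (4) holds with probability at least $1-\delta$. Our wording also allows them to hold only on an event.

Lemma 1 has a second consequence, which makes no use of (A2) or of the noise distribution.

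**Theorem 2.** *Suppose (A1) holds with $P$ bounding the Frobenius norms $\|C_t\|_F$. Put*

$$h_c=\frac{S^2L^2\|F^{-1}\|}{\eta_2},\quad h_q=\frac{S^2P^2}{\eta_1},\quad \kappa_c=1+\frac{h_c}{\max(1,\ell_c)},\quad \kappa_q=1+\frac{h_q}{\max(1,\ell_q)}.$$

*Then, whatever the noise,*

$$R(T)\le\alpha^c\sqrt{\kappa_cM\,TNK\,\ell_c}+\alpha^q\sqrt{\kappa_qM\,TKp\,\ell_q}+2M\sum_{t=1}^T\xi_t.\tag{5}$$

Under (A2), the last term of (5) is at most that of (4) with $v=\sqrt\rho$ and $m=Mr'$. Under the usual normalization $h_c,h_q\le1$, the first two terms of (5) are at most $\sqrt M/2$ times those of (4). In that case (4) holds deterministically for $M\le4$, with these explicit values of $m$ and $v$.

### 3.4. Issues in Interpreting the Bound

**The constant $m$.** KWL do not define $m$, although their summation suggests $m=M$. Theorem 1 gives this value when the expected rewards lie in $[0,1]$.

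For general rewards a scale factor is necessary. Take $T=M=K=p=1$, $N=2$, $F=I$, $\eta_1=\eta_2=1$ and features $(-S,0)$. Let all true and initial parameters equal $1$. Since $\alpha^q>1$ for large $S$, the algorithm selects unit 1 and has regret $S=B$. With contraction factors $1/S$ in the formulas of KWL, the terms $a^c_1,a^q_1$ stay bounded, so the right side of (4) is at most $O(\ln S)+2m$.

**The constant $v$.** KWL describe $v$ as a constant in $(0,1)$ and associate it with the convergence rate. Our $v$ also depends on $\sigma$ and may be close to $1$. Proposition 1 shows that dependence on $\sigma$ cannot be avoided.

**The strength of (A2).** Lemma 2 shows that geometric convergence is very restrictive under Gaussian noise: it can persist only if the regressors of the monitored units die out. When they do not, neither Theorem 1 nor the original analysis is informative for large $T$. Theorem 2 is then the useful statement. At fixed $\delta$ it gives $R(T)=O(\sqrt T\ln T)$ whenever $\xi_t=O(t^{-1/2}\ln t)$. We do not claim that CL-UCB always attains this prediction rate.

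## 4. Examples

Both examples run the recursion (1) with the parameters (2) and a fixed $\delta\le1/2$. Their proofs are in Appendix E.

### 4.1. Dependence on the Monitoring Capacity

**Proposition 1.** *Let $M\ge9$, $N=100M$ and $K=p=1$. There are model parameters with $B=1$ and a starting point, all independent of $T$, with the following property. For every large $T$ there are features and a number $\sigma_T>0$ such that, if $0\le\sigma\le\sigma_T$, then with probability at least $0.99$ both (A1) and (A2) hold and*

$$R(T)\ge0.98\sqrt M\,N\sqrt T\ln T.$$

For fixed $m$ and $v$, the right side of (4) in this example is asymptotic to $\sqrt8\,(N+1)\sqrt T\ln T$. Since $\sqrt8\,(N+1)<2.84N$ and $0.98\sqrt M\ge2.94$, inequality (4) fails if $m$ and $v$ are required to be independent of $\sigma$.

Consequently, no argument that uses only an upper bound on the noise level can prove (4) for all $M$. The example also matches the leading term of (5) to within 3%.

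### 4.2. Dependence on the Convergence Hypothesis

**Proposition 2.** *There is an instance with $N=p=2$, $M=K=1$ and bounded i.i.d. features such that, for every starting point and every $\sigma\ge0$,*

$$\Pr\big(R(T)\ge T/10\big)\to1.$$

*If $\sigma=0$ and the starting point has positive entries, then (A1) holds with bounds independent of $T$. This includes starting at the true parameters.*

Thus "proper initialization" cannot be a condition on the starting point alone.

## 5. Conclusion

Under the convergence hypothesis used in its original proof, the CL-UCB regret bound follows from an exchange inequality and a one-dimensional Gaussian estimate. The same exchange inequality gives a deterministic bound, whose factor $\sqrt M$ is necessary. A natural next step is to find conditions on the features, or a modification of the update, under which the prediction errors in Theorem 2 provably decay at the statistical rate.

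## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Ben Yahmed A, Abeille M, Janz D, Calauzènes C (2026) Does LinUCB need valid confidence sets? arXiv:2611.04641.

Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69:169–192.

Kosolwattana T, Wang H, Al Kontar R, Lin Y (2024) FCOM: A federated collaborative online monitoring framework via representation learning. arXiv:2405.20504.

Kosolwattana T, Wang H, Lin Y (2023) Online modeling and monitoring for dependent dynamic processes under resource constraints. arXiv:2307.14208. Journal version: *INFORMS Journal on Data Science*, doi:10.1287/ijds.2023.0021.

Kveton B, Wen Z, Ashkan A, Eydgahi H, Eriksson B (2014) Matroid bandits: Fast combinatorial optimization with learning. *Proc. UAI*.

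Oetomo B, Perera M, Borovica-Gajic R, Rubinstein BIP (2019) A note on bounding regret of the C²UCB contextual combinatorial bandit. arXiv:1902.07500.

Qin L, Chen S, Zhu X (2014) Contextual combinatorial bandit and its application on diversified online recommendation. *Proc. SIAM International Conference on Data Mining*.

Takemura K, Ito S, Hatano D, Sumita H, Fukunaga T, Kakimura N, Kawarabayashi K (2021) Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *Proc. AAAI*. arXiv:2101.07957.

Uschmajew A (2012) Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM Journal on Matrix Analysis and Applications* 33(2):639–652.

Wang H, Wu Q, Wang H (2016) Learning hidden features for contextual bandits. *Proc. CIKM*, 1633–1642.

Wu Q, Li Z, Wang H, Chen W, Wang H (2019) Factorization bandits for online influence maximization. *Proc. KDD*. arXiv:1906.03737.

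Zhu Y, Duchi JC, Van Roy B (2026) Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## Appendix A. Proof of Lemma 1

Pair the units $i\in\mathcal S_t\setminus\mathcal S_t^*$ bijectively with the units $j\in\mathcal S_t^*\setminus\mathcal S_t$. In each pair, $i$ was selected and $j$ was not. Bonuses are nonnegative, so

$$\mu_{t,j}-\xi_t\le\hat y_{t,j}+\beta_{t,j}\le\hat y_{t,i}+\beta_{t,i}\le\mu_{t,i}+\xi_t+\beta_{t,i}.$$

Sum over the at most $M$ pairs. ∎

## Appendix B. Proof of Lemma 2

Let $z_t$ be a longest vector among the $z_{t,i}$ with $i\in\mathcal S_t$, and define $w_t$ likewise. Put

$$g_t=\sum_{i\in\mathcal S_t}z_{t,i}(y_{t,i}-\hat y_{t,i}),\qquad g_t'=\sum_{i\in\mathcal S_t}w_{t,i}(y_{t,i}-\hat y_{t,i}),$$

$$J=\big\{t\le T:\ \|g_t\|<\sigma\theta^t\|z_t\|\ \text{ or }\ \|g_t'\|<\sigma\theta^t\|w_t\|\big\}.$$

**(a)** Condition on $\mathcal F_t$. If $z_t=0$, the first inequality defining $J$ is impossible. Otherwise the component of $g_t$ along $z_t$ is normal with standard deviation at least $\sigma\|z_t\|$. Its density is therefore at most $1/(\sqrt{2\pi}\,\sigma\|z_t\|)$, and the first inequality has probability at most $2\theta^t/\sqrt{2\pi}\le\theta^t$. The second inequality is treated in the same way, so $\Pr(t\in J\mid\mathcal F_t)\le2\theta^t$.

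The event $\{t\in J\}$ belongs to $\mathcal F_{t+1}$. A union bound and successive conditioning give

$$\Pr(|J|\ge k)\le\sum_{t_1<\dots<t_k}\ \prod_{j=1}^k2\theta^{t_j}\le\Big(\frac2{1-\theta}\Big)^k\theta^{k(k+1)/2},$$

where the last step uses $t_j\ge j$. The logarithm of the right side is $-\frac12k^2\ln(1/\theta)+O(k)$. The right side is thus at most $\delta$ for all $k\ge\Gamma_1\sqrt{1+\ln(1/\delta)}$, with $\Gamma_1$ depending only on $\theta$.

**(b)** For $t>1$ we have $b_t=A_tq_t$ and $d_t=D_t\tilde c_t$. Since $\hat y_{t,i}=z_{t,i}^\top q_t=w_{t,i}^\top\tilde c_t$, the update (1) gives

$$g_t=A_{t+1}(q_{t+1}-q_t),\qquad g_t'=D_{t+1}(\tilde c_{t+1}-\tilde c_t).\tag{6}$$

By (A1), $\|A_{t+1}\|,\|D_{t+1}\|\le\Gamma t$ for a constant $\Gamma$. By (A2), both increments in (6) have norm at most $2r\theta^{3t}$ when $t<T$. For $t\notin J$ it follows that

$$\|z_t\|,\|w_t\|\le\frac{2r\Gamma\,t\theta^{3t}}{\sigma\theta^t}\le\frac{2r\Gamma}{\sigma(1-\theta)}\,\theta^t,$$

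because $t\theta^t\le\sum_{s=1}^t\theta^s\le1/(1-\theta)$. ∎

## Appendix C. Proof of Theorem 1

Work on the event of Lemma 2(a), and suppose (A1) and (A2) hold. For $t\in J\cup\{1,T\}$, use $R_t\le MB$. For the other cycles, use Lemma 1, Lemma 2(b) and (3), together with $A_t\succeq\eta_1I$ and $D_t\succeq\eta_2I$. This gives

$$R(T)\le MB(|J|+2)+\frac{M\Gamma_2}{1-\theta}\Big(\frac{\alpha^c}{\sqrt{\eta_2}}+\frac{\alpha^q}{\sqrt{\eta_1}}\Big)+\frac{2Mr'}{1-\rho}.$$

If $\ell_q\ge1$, then (2) gives $\alpha^q\ge\sqrt{1+\ln(1/\delta)}\ge1$, so $|J|\le\Gamma_1\alpha^q$. In that case $R(T)\le\Gamma_3(\alpha^c+\alpha^q)$ for a constant $\Gamma_3$.

Choose a constant $T_0\ge\Gamma_3^2/8$ with $\ell_c(T_0),\ell_q(T_0)\ge1$, and set $v=2^{-1/(2T_0)}$.

For $T\ge T_0$, we get $R(T)\le\sqrt{8T}\,(\alpha^c+\alpha^q)$, which is at most the sum of the first two terms of (4).

For $T<T_0$, every $t\le T$ has $v^{2t}\ge1/2$, so

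$$R(T)\le mT\le2m\sum_{t=1}^Tv^{2t}=\frac{2mv^2(1-v^{2T})}{1-v^2}.\qquad∎$$

## Appendix D. Proof of Theorem 2

Let $H_t=A_{t+1}-A_t\succeq0$. Then $\|H_t\|\le\operatorname{tr}H_t\le S^2P^2=\eta_1h_q$. Write

$$\sum_{t\le T}\sum_{i\in\mathcal S_t}\|z_{t,i}\|^2_{A_t^{-1}}=\underbrace{\sum_{t\le T}\operatorname{tr}\big(A_{t+1}^{-1}H_t\big)}_{U}+\underbrace{\sum_{t\le T}\operatorname{tr}\big((A_t^{-1}-A_{t+1}^{-1})H_t\big)}_{V}.$$

Apply $1-x\le-\ln x$ to the eigenvalues of $A_{t+1}^{-1}A_t$, which are positive, and telescope. The arithmetic–geometric mean inequality then gives

$$U\le\ln\frac{\det A_{T+1}}{\det A_1}\le Kp\ln\frac{\operatorname{tr}A_{T+1}}{\eta_1Kp}\le Kp\,\ell_q.$$

We bound $V$ in two ways. Since $A_{t+1}\preceq(1+h_q)A_t$, we have $A_t^{-1}-A_{t+1}^{-1}\preceq h_qA_{t+1}^{-1}$, and so $V\le h_qU$. Since $A_t^{-1}-A_{t+1}^{-1}\succeq0$, telescoping also gives $V\le\eta_1h_q\operatorname{tr}A_1^{-1}=h_qKp$. Hence $U+V\le\kappa_qKp\,\ell_q$. Cauchy–Schwarz over the $MT$ terms yields

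$$\sum_{t\le T}\sum_{i\in\mathcal S_t}\|z_{t,i}\|_{A_t^{-1}}\le\sqrt{\kappa_qM\,TKp\,\ell_q}.$$

The vectors $e_i\otimes Q_t^\top x_{t,i}$ are mutually orthogonal and have length at most $SL$. Therefore $D_{t+1}-D_t\preceq S^2L^2F_\otimes^{-1}$. This increment has norm at most $\eta_2h_c$ and trace at most $S^2L^2\operatorname{tr}F_\otimes^{-1}$. The same argument bounds the sum of the $\|w_{t,i}\|_{D_t^{-1}}$ by $\sqrt{\kappa_cM\,TNK\,\ell_c}$. Summing Lemma 1 over $t$ proves (5). ∎

## Appendix E. Proofs of the Propositions

### Proof of Proposition 1

Take $F=I$, $\eta_1=M/4$, $\eta_2=1/4$ and $q^*=1$. The first $M$ units are *severe*, with $c_i^*=1$. The others have $c_i^*=0$ and are split into 99 groups of size $M$. Start from $q_1=1/2$ and $C_1=C^*/2$. Set $S=\sqrt N$, $L=2$, $P=2\sqrt M$, $\rho=1/2$ and $r=2(1+\sqrt M)$. Then $\alpha^c\sim\sqrt{N\ln T}$ and $\alpha^q\sim\sqrt{\ln T}$.

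First let $\sigma=0$. Put $k=\lfloor(T-T/\ln T)/99\rfloor$ and $t_0=T-99k\ge T/\ln T$.

*The first $t_0$ cycles.* Give the severe units feature $1$ and all others feature $0$. Only the severe units have positive scores, so they are monitored. After cycle 1 we have $A_2=b_2=M/2$, and $(D_2)_{ii}=(d_2)_i=1/2$ for $i\le M$. The other entries of $d_2$ vanish. The estimates are therefore exact at $t=2$, and by (6) they remain exact in all later cycles. After this phase, $A_t\ge t_0/2$ and $(D_t)_{ii}\ge t_0/2$ for $i\le M$. The matrix $D_t$ is always diagonal.

*The remaining cycles.* Define $\gamma$ by $(1+\gamma)^k=T/\ln^2T$, so that $\gamma\sim99\ln T/T$. Activate the groups one after another, each for $k$ cycles. In cycle $j=0,\dots,k-1$ of a group:

- its members have feature $\frac12\sqrt{\gamma(1+\gamma)^j}$;
- the severe units have feature $\Delta=0.99\,\alpha^c\sqrt\gamma$;
- all other units have feature $0$.

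For large $T$ all features lie in $[0,1]$, so we may take $B=1$.

If the active group was monitored in its previous $j$ cycles, each member has $(D_t)_{ii}=(1+\gamma)^j/4$. Its score is then $\alpha_t^c\sqrt\gamma=(1-o(1))\alpha^c\sqrt\gamma$, uniformly in $t>t_0$. A severe unit has score at most

$$\Delta\big(1+(\alpha^c+\alpha^q)\sqrt{2/t_0}\big)=(0.99+o(1))\,\alpha^c\sqrt\gamma.$$

By induction, the active group is always monitored. Hence

$$R(T)=99kM\Delta\sim0.99\sqrt{0.99}\,\sqrt M\,N\sqrt T\ln T,$$

and $0.99\sqrt{0.99}>0.98$.

*Small positive noise.* Every selection above is strict, and the estimates satisfy (A1) and (A2) with strict inequalities. For fixed $T$ and fixed selections, the estimates and scores are continuous in the $MT$ noise values. The selections and both hypotheses therefore persist in a neighborhood of zero noise. This neighborhood has probability at least $0.99$ when $\sigma$ is small enough. ∎

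### Proof of Proposition 2

Take $F=I$, $Q^*=(1,1)^\top$, $C^*=(1,1)$ and $x_{t,i}=s_{t,i}e_i$, where the $s_{t,i}$ are independent and uniform on $\{1,2,3\}$. Then

$$\mu_{t,i}=s_{t,i},\qquad z_{t,i}=s_{t,i}c_{t,i}e_i,\qquad w_{t,i}=s_{t,i}(q_t)_ie_i,$$

so $A_t$ and $D_t$ are diagonal.

Let $j$ be the unit monitored in cycle 1, and let $k$ be the other unit. The $k$th entries of $b_2$ and $d_2$ vanish, so $(q_2)_k=c_{2,k}=0$. Both regressors of unit $k$ then vanish, and by induction this remains so for all $t\ge2$. Its score is thus always zero, and the selection in cycle $t$ does not depend on $s_{t,k}$.

With probability $1/3$ we have $s_{t,j}=2$. Given this, whichever unit is selected, one of the three values of $s_{t,k}$ gives $R_t=1$. The expectation of $R_t$ given the earlier cycles is therefore at least $1/9$ for $t\ge2$. Since $0\le R_t\le2$, Chebyshev's inequality for the sum of martingale differences gives $\Pr(R(T)\ge T/10)\to1$.

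Finally, let $\sigma=0$ and let the starting point be positive. Then $(q_2)_j$ and $c_{2,j}$ are positive and take finitely many values, so they lie in a fixed interval $[1/a,a]$. Each later update replaces $(q_t)_j$ by a convex combination of itself and $1/c_{t,j}$. It likewise replaces $c_{t,j}$ by a convex combination of itself and $1/(q_t)_j$. Both stay in $[1/a,a]$, which gives (A1). ∎
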